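\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{rnalg}{Randomized Newton Algorithm}
\newtheorem*{enpalg}{Efficient N$+$P Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[1]{$\langle\mathrm{#1}\rangle$}

\title{Newton's Algorithm and Efficient Recursive Estimation\\ in the Neyman--Scott Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin and Ghosh [\textit{Statist. Sci.} \textbf{23} (2008) 365--382] extended Newton's recursive estimate of a mixing distribution to models with an additional unknown parameter, provided that an estimate of this parameter is supplied from outside. We construct a one-pass version that needs no outside estimate and attains the semiparametric information bound. Neither a sufficient statistic nor continuity of the efficient score in the parameter is required. Moreover, the latent variables need not be a random sample. In a smooth, identifiable model with nonsingular information, and under a tail condition, the estimate is asymptotically normal for \emph{every} sequence of incidental parameters, with variance no larger than the bound at their empirical distribution. If the mixing distribution drifts or jumps over time, it attains the smaller bound for that problem, which we also establish. A main step is to show that Newton's algorithm, run on a randomly chosen time scale, tracks every latent sequence.
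\end{abstract}

\section{Introduction}

This paper asks how well an unknown parameter of the kernel of a mixture can be estimated by a recursive algorithm that reads each observation once. The observations are independent, with
\begin{equation}\label{E:model}
\theta^i\sim F^i,\qquad X_i|\theta^i\sim p(\cdot|\theta^i,\xi),\qquad i=1,\ldots,n.
\end{equation}
The $\theta^i$ are not observed, and both $\xi\in\mathbb{R}^r$ and the distributions $F^1,\ldots,F^n$ are unknown. When the $F^i$ are equal, \eqref{E:model} is the semiparametric mixture of Kiefer and Wolfowitz~\cite{kw}. When they are point masses, it is the incidental parameter problem of Neyman and Scott~\cite{ns}. Between these lie data streams from a population that changes over time.

For known $\xi$ and a common mixing distribution, Newton's algorithm~\cite{newton} gives a fast and consistent estimate of that distribution~\cite{tmg,mt09}. Martin and Ghosh~\cite{mg} addressed unknown $\xi$ with their Newton$+$Plug-in (N$+$P) algorithm. Their consistency theorem concerns a strictly positive mixing distribution on a finite set. It takes as an input an unbiased estimate of $\xi$ computed from replicates, or another estimate with a suitable rate. Information therefore flows in one direction: what is learned about the mixing distribution never improves the estimate of $\xi$. Martin and Tokdar~\cite{mt11} proposed maximizing a marginal likelihood produced by the recursion; see also~\cite{fp}. Each evaluation of that likelihood takes a pass through the data, and the survey~\cite{martin} reports only numerical evidence for asymptotic normality of the maximizer.

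In Section~\ref{S:mix} we describe the information bound and review the methods known to attain it. Even for i.i.d.\ data, and with no restriction on computing, these depend on a sufficient statistic for $\theta$ or on regularity of the efficient score as a function of $\xi$. We give a simple analytic model whose efficient information is positive exactly when $\xi$ is rational, so such regularity cannot be taken for granted.

In Section~\ref{S:newton} we prove a consistency theorem for Newton's algorithm with no assumption on the latent sequence. The only modifications are that the recursion is restarted and averaged on a time scale drawn at random.

Section~\ref{S:NP} contains the main results. We close the loop in N$+$P: Newton's estimate determines a bias-corrected score, and this score updates the plug-in. The resulting estimate of $\xi$ is efficient for i.i.d.\ latent variables. For arbitrary incidental parameters it is asymptotically normal, and its variance is at most the mixture bound at their empirical distribution. For a changing population it is again efficient, under any prescribed $o(n)$ bound on the total drift or on the number of change points. Section~\ref{S:discuss} discusses limitations, and the proofs are in the Appendix.

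\section{Semiparametric Mixtures}\label{S:mix}

\subsection{Model and Examples}

Let $\Theta$ be a compact subset of a Euclidean space, and let $\Xi\subset\mathbb{R}^r$ be compact and convex, with $\xi$ in its interior. Write $\FF$ for the set of probability measures on $\Theta$. It is compact in the Wasserstein distance $d(G,G')=\sup\int v\,d(G-G')$, where the supremum is over 1-Lipschitz $v$. The $F^i\in\FF$ may depend on $n$. For a set $T$ of indices put $F_T=|T|^{-1}\sum_{i\in T}F^i$, and let $\bar F_n=F_{\{1,\ldots,n\}}$.

Densities on the sample space $\mathcal{X}$ are taken with respect to a $\sigma$-finite measure $\nu$, and we omit $d\nu$ from integrals. A dot denotes the gradient in the generic parameter value $\psi$. For a finite, possibly signed, measure $G$, set
\[
\Pi_{G,\psi}(x)=\int_\Theta p(x|\theta,\psi)\,dG(\theta),\qquad \Pi_G=\Pi_{G,\xi},\qquad \dot\Pi_G=\dot\Pi_{G,\xi}.
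\]
The following conditions on the kernel are in force throughout.
\begin{itemize}
\item[\cond{K1}] For each $x$, $p(x|\theta,\psi)$ is positive and differentiable in $\psi$, with $\dot p$ continuous on $\Theta\times\Xi$. For some measurable $L\ge1$,
\[
\Bigl|\log\frac{p(x|\theta,\psi)}{p(x|\theta',\psi')}\Bigr|\le L(x)\{|\theta-\theta'|+|\psi-\psi'|\},\qquad
\frac{p(x|\theta,\psi)}{p(x|\theta',\psi)}\le L(x).
\]
\item[\cond{K2}] $C_0=\int L^2\bar p<\infty$, where $\bar p(x)=\max_{\Theta\times\Xi}p(x|\theta,\psi)$.
\end{itemize}
The known function $\rho=L\bar p$ is integrable, and
\begin{equation}\label{E:env}
p\le\rho,\qquad|\dot p|\le Lp\le\rho,\qquad
|\Pi_{G,\psi}-\Pi_{G',\psi'}|\le\rho\,\{d(G,G')+|\psi-\psi'|\}.
\end{equation}

The \emph{bias} of a function $u$ on $\mathcal{X}$ at $\psi$ is the function $B_\psi u(\theta)=\int u\,p(\cdot|\theta,\psi)$. Define the spaces of unbiased estimating functions
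\[
\U_G=\{u\in L^2(\Pi_G):B_\xi u=0\},\qquad \U=\{u\in L^2(\rho):B_\xi u=0\}\subset\U_G .
\]
Thus $\U_G$ is the orthogonal complement of the constants and the nuisance scores $\Pi_{G'}/\Pi_G-1$, $G'\in\FF$. The \emph{efficient score} $\tl_G$ is the coordinatewise projection of $\dot\Pi_G/\Pi_G$ onto $\U_G$, and the \emph{efficient information} is $I(G)=\int\tl_G\tl_G^\top\Pi_G$. For i.i.d.\ data from $\Pi_G$, no regular estimate has asymptotic variance below $I(G)^{-1}$, and no regular estimate exists if $I(G)$ is singular (\cite{vdv98}, Chapter~25).

Three further conditions will be imposed, at the true value $\xi$ only.
\begin{itemize}
\item[\cond{E1}] For some ball $\Xi_0$ about $\xi$, $\int L^2(\sup_{\Theta\times\Xi_0}p)^2/\inf_{\Theta\times\Xi_0}p<\infty$.
\item[\cond{E2}] For every $G\in\FF$, $\U$ is dense in $\U_G$.
\item[\cond{E3}] If $G,G'\in\FF$ and $\Pi_G=\Pi_{G'}$, then $\int u\dot\Pi_G=\int u\dot\Pi_{G'}$ for all $u\in\U$.
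\end{itemize}

Conditions E1 and E2 concern tails. Both are automatic when $L$ is bounded, since then $\rho/p$ is bounded and $\U=\U_G$. This covers smooth positive kernels on finite or compact sample spaces, and smooth nonlinear random effects or errors-in-variables models with logistic or Student errors. Smoothly parametrized normal location kernels, with known or unknown variance, and Poisson kernels satisfy K1, K2 and E1 with $L(x)=Ce^{C|x|}$. Condition E2 also holds whenever there is a complete sufficient statistic $S$ for $\theta$ at $\xi$. Indeed, $u\in\U_G$ then has $\E(u|S)=0$, so it is the limit of the bounded functions $u1_{|u|\le t}-\E(u1_{|u|\le t}|S)$.

Condition E3 is vacuous if the mixing distribution is identifiable. It also holds if $\mathcal{X}$ is finite and the span of $\{p(\cdot|\theta,\psi):\theta\in\Theta\}$ has constant dimension near $\xi$. In that case $u$ extends continuously to functions $u_\psi$ with $B_\psi u_\psi=0$. With $\sigma=G-G'$ we have $\int u_\psi(\Pi_{\sigma,\psi}-\Pi_{\sigma,\xi})=0$, and E3 follows on dividing by $|\psi-\xi|$ and letting $\psi\to\xi$ along each axis.

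By E2, for $a\in\mathbb{R}^r$,
\begin{equation}\label{E:var}
a^\top I(G)a=\sup_{u\in\U}\Bigl\{2\int u\,a^\top\dot\Pi_G-\int u^2\Pi_G\Bigr\}.
\end{equation}
The right side is a supremum of affine functions of $G$. Hence $I$ is \emph{convex} in the usual order $\succeq$ on symmetric matrices.

\begin{ex}\label{EX:eiv}
Let $X$ be bivariate normal with mean $(\theta,\xi\theta)$ and identity covariance, with $\Theta=[1,2]$. Both $\xi$ and $G$ are identifiable, and $S=x_1+\xi x_2$ is complete and sufficient for $\theta$. Subtracting from the score its conditional mean given $S$ yields
\[
\tl_G(x)=\frac{(x_2-\xi x_1)\,\E_G(\theta|S)}{1+\xi^2},\qquad
I(G)=\frac{\E_G\{\E_G(\theta|S)^2\}}{1+\xi^2}.
\]
The efficient score is weighted by a posterior mean, so it calls for an estimate of the mixing distribution. Also $\int I(\delta_\theta)\,dG(\theta)>I(G)$ unless $G$ is degenerate.
\end{ex}

\begin{ex}\label{EX:rational}
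Two independent exponential lifetimes with rates $\theta$ and $\theta^\xi$ are both censored at time 1. Take $\Theta=[2,3]$ and $\Xi=[1/2,2]$. Here $L$ is bounded. The law of the first coordinate determines $G$, and that of the second then determines $\xi$. So all the conditions above hold. We claim that, for every $G$,
\[
I(G)>0\quad\text{if and only if}\quad\xi\text{ is rational}.
\]
As in the normal case~\cite{stefanski}, the mean $U(z_1,z_2)$ of $u(X)$ under rates $(z_1,z_2)$ is an entire function. If $u\in\U$, then $U(e^t,e^{\xi t})=0$ on an interval, and so for all complex $t$. For irrational $\xi$, replacing $t$ by $t+2\pi\mathrm{i}k$, $k\in\mathbb{Z}$, shows that $U(e^t,\cdot)$ has infinitely many zeros on a circle. Hence $U\equiv0$, so $\int u\dot\Pi_G=0$, and $I(G)=0$ by \eqref{E:var}.

If $\xi=a/b$ with $a,b$ positive integers, take a smooth nonzero $v\ge0$ with compact support in $(0,1)^2$, and put $u=\partial_2^bv-\partial_1^av$. Integration by parts gives
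\[
U(z)=z_1z_2(z_2^b-z_1^a)\int v(x)e^{-z^\top x}\,dx .
\]
Thus $u\in\U$ and $\int u\,\dot p(\cdot|\theta,\xi)>0$ for all $\theta$, so $I(G)>0$.
\end{ex}

\subsection{Review of Efficiency Results}

The maximum likelihood estimate is consistent in great generality~\cite{kw}. Its efficiency has been proved for particular kernels~\cite{vdv96}, as has that of Bayes estimates; see~\cite{fnv} for recent results and a summary. When $\theta$ has a sufficient statistic, efficient one-step estimates are available, also with fixed incidental parameters~\cite{bk,vdv88}.

For general kernels, the closest work is that of Bhanja and Ghosh~\cite{bg}. They treat both random and fixed $\theta^i$, under continuity conditions on the efficient score. Other general methods solve an integral equation for an unbiased estimating function~\cite{tsiatis,bonhomme,ae}, or approach one by iterated bias correction~\cite{dw}. Estimation then rests on a well-behaved family of such functions indexed by $\psi$. In Example~\ref{EX:rational} no such family exists: the efficient score is discontinuous in $\xi$ at every point where it is nonzero. In general semiparametric models, positive information does not even imply that a root-$n$ consistent estimate exists~\cite{rb}.

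For fixed $\theta^i$ the customary benchmark is $I(\bar F_n)^{-1}$. Strasser~\cite{strasser} showed that, under suitable conditions, it is a lower bound for permutation invariant estimates. Pfanzagl~\cite{pfanzagl} showed by example that other estimates can beat it along particular sequences. To our knowledge, no published procedure attains this benchmark in one pass for every sequence.

\section{Newton's Estimate for Arbitrary Latent Sequences}\label{S:newton}

Fix a positive probability density $f_0$ with respect to a measure $\mu$ whose support is $\Theta$. We identify densities with the corresponding elements of $\FF$. Newton's update, with weight $w$ and plug-in $\psi$, replaces $f$ by
\begin{equation}\label{E:newton}
(1-w)f(\theta)+w\,\frac{p(X_i|\theta,\psi)f(\theta)}{\Pi_{f,\psi}(X_i)}
\end{equation}
when $X_i$ arrives. A \emph{run} is a stretch of $m=2^M$ consecutive observations, $M\ge2$.

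\begin{rnalg}
At the start of a run, draw $\kappa$ uniformly from the integers in $[M/3,2M/3]$, independently of everything else. Divide the run into consecutive \emph{windows} of length $2^\kappa$. In each window, start from $f_0$ and apply \eqref{E:newton} with $w=\kappa2^{-\kappa}$. Let $f^{(i)}$ be the iterate just before $X_i$ is read. The estimate $\varphi_W$ assigned to a window $W$ is the average of the $f^{(i)}$ over the \emph{preceding} window. For the first window of the run, $\varphi_W=f_0$.
\end{rnalg}

Thus $\varphi_W$ is a forecast of $F_W$, made before any observation in $W$ is seen. Write $W(i)$ for the window containing $i$, and define
\[
\Delta_W=\operatorname*{ess\,sup}_x\frac{|\Pi_{\varphi_W,\psi}(x)-\Pi_{F_W,\xi}(x)|}{\rho(x)}\le1,\qquad
\tau(m,\delta)=\sup\,\E\,\frac1m\sum_{i=1}^m\Delta_{W(i)} .
\]
The last supremum is over all $F^1,\ldots,F^m\in\FF$ and all $\xi,\psi\in\Xi$ with $|\psi-\xi|\le\delta$. In particular, $\tau$ involves no unknown quantity.

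\begin{thm}\label{T:track}
Under \textup{K1} and \textup{K2}, $\tau(m,\delta)\to0$ as $m\to\infty$ and $\delta\to0$.
\end{thm}

\begin{remark}
The theorem is false with $\kappa$ fixed in advance: let $\theta^i$ switch between two distinguishable values at the end of each window. A single sequence, however, can behave in this way on only a small fraction of the scales. The device of drawing the scale at random comes from the theory of selective prediction~\cite{drucker,fkt,qv}. The proof combines it with a pathwise inequality for \eqref{E:newton} of the kind used in~\cite{oll}.
\end{remark}

\section{Efficient N$+$P Algorithm}\label{S:NP}

Example~\ref{EX:rational} shows that we should not compute the exact efficient score at the current plug-in, since it may vanish however accurate the plug-in is. We penalize bias instead. For $\varphi\in\FF$, $\psi\in\Xi$, $\lambda\ge1$ and $\eps>0$, the \emph{corrected score} $g$ is the minimizer over $L^2(\rho)^r$ of
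\begin{equation}\label{E:program}
\int|g|^2(\Pi_{\varphi,\psi}+\eps\rho)-2\int g^\top\dot\Pi_{\varphi,\psi}+\lambda\max_{\theta\in\Theta}|B_\psi g(\theta)|^2,
\end{equation}
and its \emph{slope} is the matrix $J=\int g\,\dot\Pi_{\varphi,\psi}^\top$. The criterion is strongly convex. So $g$ is unique and continuous in $(\varphi,\psi)$, and we may take a jointly measurable version. Balancing variance against worst-case bias is familiar from minimax linear estimation~\cite{donoho,hw}. Evaluating an estimated score on fresh data is also standard~\cite{klaassen,lvdl}. The point specific to our problem is the size of $\lambda$. When $\lambda\to\infty$ and $\lambda|\psi-\xi|^2$ stays bounded, the bias is $o(\lambda^{-1/2})$ and yet no information is lost. We therefore raise $\lambda$ in step with the accuracy of the plug-in.

Choose a run length $m=m_n\to\infty$ with $m=O(n^{1/4})$; it may grow arbitrarily slowly. Discarding fewer than $m$ observations, assume that $m$ divides $n$. Put
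\[
\bar k=\lfloor\log_3n\rfloor,\qquad t_k=m\lfloor2^{k-\bar k}n/m\rfloor,\qquad\lambda_k=3^k,\qquad k=0,\ldots,\bar k .
\]
The \emph{stages} $T_0=\{1,\ldots,t_0\}$ and $T_k=\{t_{k-1}+1,\ldots,t_k\}$ are unions of runs. Choose grids $\Xi_n\subset\Xi$ with at most $\log n$ points and mesh tending to zero. Finally, choose $\eps=\eps_n\to0$ with
\begin{equation}\label{E:eps}
\eps_n\ge\max\{\tau(m,n^{-1/5}),\,1/\log n\},
\end{equation}
which is possible by Theorem~\ref{T:track}.

\begin{enpalg}
In stage $0$, apply the randomized Newton algorithm in parallel for every $\psi\in\Xi_n$, with the same windows. Let $\psi_1$ maximize $\sum_{i\in T_0}\log\Pi_{f^{(i)},\psi}(X_i)$.

In stage $k=1,\ldots,\bar k$, apply the randomized Newton algorithm with plug-in $\psi_k$. At the start of each window $W$, compute the corrected score $g_W$ and its slope $J_W$ at $(\varphi_W,\psi_k,\lambda_k,\eps)$. Accumulate
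\[
S_k=\sum_{i\in T_k}\Bigl\{g_{W(i)}(X_i)-\int g_{W(i)}\Pi_{\varphi_{W(i)},\psi_k}\Bigr\},\qquad
H_k=\sum_{i\in T_k}J_{W(i)},
\]
and set $\psi_{k+1}=\operatorname{Proj}_\Xi\{\psi_k+H_k^{-1}S_k\}$. With $H=\sum_{k\ge1}H_k$, report
\[
\hat\xi_n=H^{-1}\sum_{k\ge1}(H_k\psi_k+S_k),\qquad
\hat f_n=\frac1{n-t_0}\sum_{i>t_0}\varphi_{W(i)} .
\]
A generalized inverse is used if a matrix is singular.
\end{enpalg}

We note three features of the algorithm.
\begin{itemize}
\item No observation is stored. After stage 0, each costs one Newton update and one evaluation of a score. Problem \eqref{E:program} is solved once per window, hence $o(n)$ times, and does not revisit the data.
\item Stage 0 is a coarse version of the marginal likelihood of~\cite{mt11}. It uses $o(n^{1/2})$ observations, and we need no rate for it.
\item If $L$ is bounded, \eqref{E:eps} is unnecessary and any positive $\eps_n\to0$ will do.
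\end{itemize}

The last condition says that each stage carries information about $\xi$.
\begin{itemize}
\item[\cond{E4}] There is a closed set $\GG\subset\FF$ with $\max_kd(F_{T_k},\GG)\to0$ such that, for each $G\in\GG$, the matrix $I(G)$ is nonsingular, and $\Pi_{G',\psi}=\Pi_G$ with $G'\in\FF$ implies $\psi=\xi$.
\end{itemize}
If $\xi$ is identifiable and $I$ is everywhere nonsingular, we can take $\GG=\FF$. Then E4 places \emph{no restriction} on the $F^i$. This is the case in Example~\ref{EX:eiv}, in Example~\ref{EX:rational} with rational $\xi$, and in the replicated normal model of~\cite{mg}.

\begin{thm}\label{T:main}
Assume \textup{K1}, \textup{K2} and \textup{E1--E4}, and put $\mathcal{I}_n=\sum_{i=1}^nI(F_{W(i)})$. Then
\begin{equation}\label{E:expansion}
\hat\xi_n-\xi=\mathcal{I}_n^{-1}\sum_{i=1}^n\tl_{F_{W(i)}}(X_i)+o_P(n^{-1/2}),
\end{equation}
and $H^{1/2}(\hat\xi_n-\xi)\to N_r(0,\Id)$ in distribution. Moreover,
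\begin{equation}\label{E:info}
H=\mathcal{I}_n+o_P(n)\qquad\text{and}\qquad\mathcal{I}_n\succeq nI(\bar F_n).
\end{equation}
If $G\mapsto\Pi_G$ is injective, then also $d(\hat f_n,\bar F_n)\to0$ in probability.
\end{thm}

Confidence sets for $\xi$ are thus a by-product of the same pass. Taking $F^i=F$ and $\GG=\{F\}$ gives the result for the Kiefer--Wolfowitz model, in which $F$ may be discrete, continuous or singular.

\begin{cor}\label{C:iid}
Assume \textup{K1}, \textup{K2} and \textup{E1--E3}. Let the $X_i$ be i.i.d.\ from $\Pi_F$, where $\xi$ is identified at $F$ and $I(F)$ is nonsingular. Then
\[
\sqrt n(\hat\xi_n-\xi)=I(F)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\tl_F(X_i)+o_P(1);
\]
that is, $\hat\xi_n$ is semiparametrically efficient.
\end{cor}

\begin{remark}
For the Neyman--Scott problem take $F^i=\delta_{\theta^i}$. By \eqref{E:info}, the asymptotic variance is at most the benchmark $\{nI(\bar F_n)\}^{-1}$. Triangular arrays are allowed, so when $\GG=\FF$ the conclusions are uniform over $(\theta^1,\ldots,\theta^n)\in\Theta^n$, and $\bar F_n$ need not converge. By conditioning, they then hold for any random latent process, however dependent or nonstationary, provided that given the process the $X_i$ are independent with densities $p(\cdot|\theta^i,\xi)$.
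\end{remark}

The inequality in \eqref{E:info} can be strict, and under drift the gain is the largest possible. Call an estimate $\tilde\xi_n$ \emph{regular} if $\sqrt n(\tilde\xi_n-\xi_n)$ has one and the same limit law whenever $\xi$ is replaced by $\xi_n=\xi+t/\sqrt n$ and each $F^i$ is moved by $O(n^{-1/2})$ in total variation, uniformly in $i$. Such perturbations preserve condition \eqref{E:drift} below.

\begin{thm}\label{T:drift}
In addition to the assumptions of Theorem~\ref{T:main}, suppose that
\begin{equation}\label{E:drift}
\sum_{i<n}d(F^i,F^{i+1})=o(n/m)
\end{equation}
and that $n^{-1}\sum_iI(F^i)\to I^*$. Then $I^*$ is nonsingular and
\[
\sqrt n(\hat\xi_n-\xi)=(I^*)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\tl_{F^i}(X_i)+o_P(1).
\]
The estimate $\hat\xi_n$ is regular, with limit law $N_r(0,(I^*)^{-1})$. The limit law of any regular estimate has this normal law as a convolution factor.
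\end{thm}

Because $m$ may grow arbitrarily slowly, any prescribed $o(n)$ number of change points can be accommodated, at unknown locations. So the estimate is efficient in the presence of almost $n$ different unknown mixing distributions. In Example~\ref{EX:eiv}, for instance, suppose that the $\theta^i$ arrive in increasing order with a nondegenerate limiting distribution $F$. Then $I^*=\int\theta^2\,dF/(1+\xi^2)>I(F)$. The dependence of Newton's estimate on the order of the data, usually counted as a defect, is what makes this gain possible.

\section{Discussion}\label{S:discuss}

We have shown that the plug-in required by N$+$P can be generated by the recursion itself, and that reading the data once costs nothing to first order in the estimation of $\xi$. The reason is that the bias of the corrected score is controlled at every $\theta$ by a calculation with the known kernel. Newton's estimate is then needed only to select a good score and to evaluate its slope. For these purposes consistency is enough, so its rate of convergence does not enter the limit law.

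The results have several limitations. They are asymptotic, and the schedule of stages was chosen to keep the proof short. We have not studied finite-sample behavior, or the error from solving \eqref{E:newton} and \eqref{E:program} on a grid. The sample size must be known in advance, and $\Theta$ must be compact. The convergence is uniform in the latent sequence but not in $\xi$, as Example~\ref{EX:rational} would lead one to expect.

Two questions seem worth pursuing. The first is whether E2 can be removed; we have not verified it for nonlinear models with normal errors and no sufficient statistic. The second is what rate a one-pass algorithm can attain when the information is singular.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{thm}{0}

Throughout, $C$ is a constant that depends neither on $n$ nor on the $F^i$, and $K(\cdot,\cdot)$ is the Kullback--Leibler divergence. By K1, the logarithm of the ratio of any two mixtures is at most $CL$ in absolute value. So $K(\Pi_{G,\psi},\Pi_{G',\psi'})$ is continuous in its four arguments, by dominated convergence.

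\subsection{Proof of Theorem~\ref{T:track}}

Consider one run, indexed by $1,\ldots,m$, with $M\ge9$, and put $b=\lfloor\sqrt M\rfloor$. Let $F^{i,j}$ be the average of the mixing distributions over the dyadic interval of length $2^j$ that contains $i$. Thus $F^{i,\kappa}=F_{W(i)}$. Define
\[
V=M2^{-b}+\frac1m\sum_{i=1}^m\bigl\{d(F^{i,\kappa-b},F^{i,\kappa})+d(F^{i,\kappa},F^{i,\kappa+b})\bigr\}.
\]

\begin{lem}\label{L:scale}
$\E V\to0$ as $m\to\infty$, uniformly in $F^1,\ldots,F^m$.
\end{lem}

\begin{proof}
For a bounded continuous $v$ on $\Theta$, put $v_j(i)=\int v\,dF^{i,j}$. Give $\{1,\ldots,m\}$ the uniform distribution, with $L^2$ norm $\|\cdot\|$. The $v_j$ are conditional expectations of $v_0$ given nested partitions. Hence the differences $v_j-v_{j+1}$ are orthogonal, and their squared norms add up to at most $\|v\|_\infty^2$. A given difference occurs in $v_{\kappa-b}-v_{\kappa+b}$ for at most $2b$ values of $\kappa$, so
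\[
\E\|v_{\kappa-b}-v_\kappa\|^2+\E\|v_\kappa-v_{\kappa+b}\|^2\le C\|v\|_\infty^2\,b/M\to0 .
\]
For each $\eta>0$, the Arzel\`a--Ascoli theorem gives a finite set of such $v$ with $d(G,G')\le\eta+\sum_v|\int v\,d(G-G')|$ for all $G,G'$. The lemma follows.
\end{proof}

Define the functions $y_i$ and the numbers $K_i$ by
\[
y_i=\log\frac{\Pi_{F_{W(i)},\xi}}{\Pi_{f^{(i)},\psi}},\qquad
K_i=\int y_i\,\Pi_{F_{W(i)},\xi}=K(\Pi_{F_{W(i)},\xi},\Pi_{f^{(i)},\psi}).
\]
Let $a_\eta$ be the infimum of the $f_0$-probabilities of balls of radius $\eta$ centered in $\Theta$. It is positive by compactness.

\begin{lem}\label{L:path}
For all data, all $\xi,\psi\in\Xi$ and all $\eta>0$,
\begin{gather}
\frac1m\sum_iy_i(X_i)\le\frac{3\log(1/a_\eta)}M+\frac1m\sum_i\bigl\{(\eta+|\psi-\xi|)L(X_i)+wL(X_i)^2\bigr\},\label{E:regret}\\
\Bigl|\frac1m\sum_i\Bigl(\int y_i\,\Pi_{F^i,\xi}-K_i\Bigr)\Bigr|\le CV.\label{E:average}
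\end{gather}
\end{lem}

\begin{proof}
Fix a window $W$, with final iterate $f^+$. Let $R_i(\theta)=p(X_i|\theta,\psi)/\Pi_{f^{(i)},\psi}(X_i)$, which lies in $(0,L(X_i)]$. Since $w\le1/2$ and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\log\frac{f^+}{f_0}=\sum_{i\in W}\log\{1+w(R_i-1)\}\ge w\sum_{i\in W}(R_i-1)-w^2\sum_{i\in W}L(X_i)^2 .
\]
Let $G$ be the law of a point drawn from $f_0$ conditioned on a ball of radius $\eta$, the center being drawn from $F_W$. Integrate the last display against $G$. As $G$ has density at most $f_0/a_\eta$, Jensen's inequality bounds the left side by $\log(1/a_\eta)$. On the right, K1 gives
\[
\int R_i\,dG-1\ge\log\int R_i\,dG\ge y_i(X_i)-(\eta+|\psi-\xi|)L(X_i).
\]
Divide by $w|W|=\kappa\ge M/3$ and average over the windows to obtain \eqref{E:regret}.

For \eqref{E:average}, the quantity to be bounded is the average of $\int y_i(\Pi_{F^i,\xi}-\Pi_{F_{W(i)},\xi})$. Divide each window into intervals of length $2^{\kappa-b}$. One update moves the iterate by at most $2w$ in $L^1(\mu)$, so within an interval it moves by at most $2M2^{-b}$. Also $|\log\Pi_{f,\psi}-\log\Pi_{f',\psi}|\le L\|f-f'\|_1$ by K1. We may therefore replace $y_i$ by its value $y$ at the start of the interval, at a cost of $CM2^{-b}$. The average over that interval becomes $\int y(\Pi_{F^{i,\kappa-b},\xi}-\Pi_{F^{i,\kappa},\xi})$. By \eqref{E:env}, $|y|\le CL$ and K2, this is at most $Cd(F^{i,\kappa-b},F^{i,\kappa})$ in absolute value.
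\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:track}]
Given $\kappa$ and the past, $y_i(X_i)$ has mean $\int y_i\Pi_{F^i,\xi}$. So Lemma~\ref{L:path} gives
\[
\E\,\frac1m\sum_iK_i\le\frac{3\log(1/a_\eta)}M+C\bigl(\eta+\delta+M2^{-M/3}+\E V\bigr).
\]
Since $\eta$ is arbitrary, the left side tends to zero uniformly. Let $\bar f_W$ be the average of the $f^{(i)}$ over $W$. By convexity, $K(\Pi_{F_W,\xi},\Pi_{\bar f_W,\psi})$ is at most the average of the $K_i$ over $W$.

By \eqref{E:env}, the function $\operatorname{ess\,sup}|\Pi_{G',\psi}-\Pi_{G,\xi}|/\rho$ is continuous on the compact set $(\FF\times\Xi)^2$. It vanishes wherever $K(\Pi_{G,\xi},\Pi_{G',\psi})$ does. For each $\eta>0$ it is therefore at most $\eta+C_\eta K(\Pi_{G,\xi},\Pi_{G',\psi})$ for some $C_\eta$. This proves the theorem with $\bar f_W$ in place of $\varphi_W$.

Finally, $\varphi_W=\bar f_{W^-}$, where $W^-$ precedes $W$. Apart from a fraction $2^{-b}$ of the windows, $W^-$ exists and lies in the same dyadic interval of length $2^{\kappa+b}$ as $W$. For these windows the triangle inequality gives $m^{-1}\sum_W|W|\,d(F_{W^-},F_W)\le2V$. By \eqref{E:env}, passing from $\bar f_W$ to $\varphi_W$ adds at most $2^{-b}+2V$ to the average error.
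\end{proof}

\subsection{Properties of the Corrected Score}

Write the maximum in \eqref{E:program} as $\max_{\pi\in\FF}\int|B_\psi g|^2d\pi$. For fixed $\pi$ the resulting criterion is convex and continuous in $g$. For fixed $g$ it is affine and continuous on the compact convex set $\FF$. By Sion's minimax theorem there is a saddle point $(g,\pi)$, where $g$ is the corrected score. Define the inner product
\[
[u,v]=\int uv(\Pi_{\varphi,\psi}+\eps\rho)+\lambda\int_\Theta B_\psi u\,B_\psi v\,d\pi .
\]
The first-order condition in $g$ is, coordinatewise,
\begin{equation}\label{E:normal}
[g,u]=\int u\,\dot\Pi_{\varphi,\psi}\qquad\text{for all }u\in L^2(\rho).
\end{equation}
So $J$ is the Gram matrix of the coordinates of $g$; in particular, it is symmetric. From $[a^\top g-u,a^\top g-u]\ge0$ we get
\begin{equation}\label{E:lower}
a^\top Ja\ge2\int u\,a^\top\dot\Pi_{\varphi,\psi}-\int u^2(\Pi_{\varphi,\psi}+\eps\rho)-\lambda\|B_\psi u\|_\infty^2 .
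\end{equation}
Let $\|\cdot\|_2$ be the norm of $L^2(\nu)$, and put $h=g\sqrt{\Pi_{\varphi,\psi}}$ and $h_G=\tl_G\sqrt{\Pi_G}$. At the saddle point $\int|B_\psi g|^2d\pi=\|B_\psi g\|_\infty^2$, so
\begin{equation}\label{E:trace}
\operatorname{tr}J=\|h\|_2^2+\eps\int|g|^2\rho+\lambda\|B_\psi g\|_\infty^2\le C_0 .
\end{equation}
The inequality holds because $\operatorname{tr}J=\int g^\top\dot\Pi_{\varphi,\psi}\le C_0^{1/2}\|h\|_2\le(C_0\operatorname{tr}J)^{1/2}$.

From now on we assume E1--E3. The next lemma takes the place of continuity of the efficient score. An unbiased function need not extend exactly to nearby $\psi$, but it always extends to first order.

\begin{lem}\label{L:extend}
If $u\in\U$ and $\psi_j\to\xi$, there are $u_j\to u$ in $L^2(\rho)$ with $\|B_{\psi_j}u_j\|_\infty=o(|\psi_j-\xi|)$.
\end{lem}

\begin{proof}
Let $D(\theta)=\int u\,\dot p(\cdot|\theta,\xi)$. By K1, \eqref{E:env} and dominated convergence, $D$ is continuous and $B_\psi u=D^\top(\psi-\xi)+o(|\psi-\xi|)$ uniformly on $\Theta$.

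Suppose that a finite signed measure $\sigma$ annihilates $B_\xi v$ for every bounded $v$. Then $\Pi_\sigma=0$ and $\sigma(\Theta)=0$. So $\sigma$ is a multiple of $G-G'$ for some $G,G'\in\FF$ with $\Pi_G=\Pi_{G'}$, and E3 gives $\int D\,d\sigma=0$. By the Hahn--Banach and Riesz theorems, for each $\eta>0$ there is thus a bounded $\mathbb{R}^r$-valued $v$ with $\|D-B_\xi v\|_\infty\le\eta$.

The functions $u-v^\top(\psi_j-\xi)$ converge to $u$, and their bias at $\psi_j$ is at most $\{\eta+o(1)\}|\psi_j-\xi|$. Now let $\eta$ tend to zero slowly enough with $j$.
\end{proof}

\begin{lem}\label{L:limit}
Let $g_j,J_j,h_j$ correspond to $(\varphi_j,\psi_j,\lambda_j,\eps_j)$, where $\varphi_j\to G$, $\psi_j\to\xi$, $\eps_j\to0$ and $\lambda_j|\psi_j-\xi|^2$ is bounded.
\begin{itemize}
\item[\textup{(i)}] $J_j\succeq I(G)-o(1)\Id$.
\item[\textup{(ii)}] If $\lambda_j\to\infty$, then $J_j\to I(G)$, $\|h_j-h_G\|_2\to0$, $\eps_j\int|g_j|^2\rho\to0$ and $\lambda_j\|B_{\psi_j}g_j\|_\infty^2\to0$.
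\end{itemize}
Furthermore, $G\mapsto h_G$ is continuous into $L^2(\nu)^r$, and so $I$ is continuous on $\FF$.
\end{lem}

\begin{proof}
Write $\Pi_j=\Pi_{\varphi_j,\psi_j}$. For $u\in\U$ take $u_j$ from Lemma~\ref{L:extend}, so that $\lambda_j\|B_{\psi_j}u_j\|_\infty^2\to0$. Substituting $u_j$ in \eqref{E:lower} and using \eqref{E:var} gives $\liminf a^\top J_ja\ge a^\top I(G)a$ for every $a$. The $J_j$ are bounded, so (i) follows.

For (ii), dominated convergence and K2 give the following limits in $L^2(\nu)$:
\[
\frac{\dot\Pi_j}{\sqrt{\Pi_j}}\to\frac{\dot\Pi_G}{\sqrt{\Pi_G}},\qquad
\frac{p(\cdot|\theta,\psi_j)}{\sqrt{\Pi_j}}\to\frac{p(\cdot|\theta,\xi)}{\sqrt{\Pi_G}},\qquad
u_j\sqrt{\Pi_j}\to u\sqrt{\Pi_G}.
\]
By \eqref{E:trace} the $h_j$ are bounded. Let $g_\infty\sqrt{\Pi_G}$ be a weak limit along a subsequence. Since $\|B_{\psi_j}g_j\|_\infty^2\le C_0/\lambda_j\to0$, the coordinates of $g_\infty$ lie in $\U_G$. Next apply \eqref{E:normal} to $u_j$. The terms containing $\eps_j$ and $\lambda_j$ tend to zero, by \eqref{E:trace} and the Cauchy--Schwarz inequality. Hence $\int g_\infty u\,\Pi_G=\int u\dot\Pi_G$ for all $u\in\U$, and E2 shows that $g_\infty=\tl_G$.

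Therefore $h_j\to h_G$ weakly along the whole sequence, and $J_j\to\int\tl_G\dot\Pi_G^\top=I(G)$. The three terms in \eqref{E:trace} thus have a sum tending to $\|h_G\|_2^2$, while $\liminf\|h_j\|_2\ge\|h_G\|_2$. So the last two terms tend to zero and $\|h_j\|_2\to\|h_G\|_2$. This proves (ii).

Finally, let $G_j\to G$. By (ii) we can choose $\lambda_j\ge j$ and $\eps_j\le1/j$ such that the corrected score at $(G_j,\xi,\lambda_j,\eps_j)$ has $\|h_j-h_{G_j}\|_2\le1/j$. A second application of (ii) gives $h_j\to h_G$, and so $h_{G_j}\to h_G$.
\end{proof}

We need a uniform version, in which the data come from a mixture other than the one used to build the score.

\begin{lem}\label{L:uniform}
For all $A,\eta>0$ there is $\delta>0$ with the following property. Let $\lambda\ge1$, $0<\eps\le\delta$ and $|\psi-\xi|\le\min(\delta,A\lambda^{-1/2})$. For $\varphi,G\in\FF$ put $\Delta=\operatorname{ess\,sup}|\Pi_{\varphi,\psi}-\Pi_G|/\rho$. Then
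\begin{gather}
J\succeq I(G)-(\eta+\Delta/\delta)\Id,\label{E:u1}\\
\lambda^{1/2}\Bigl|\int g(\Pi_G-\Pi_{\varphi,\psi})-J(\xi-\psi)\Bigr|\le\eta+\Delta/\delta .\label{E:u2}
\end{gather}
If in addition $\lambda\ge1/\delta$, then
\begin{equation}\label{E:u3}
\|J-I(G)\|\le\eta+\Delta/\delta,\qquad
\int|g-\tl_G|^2\Pi_G\le\eta+\Delta/\delta+\eta\Delta/\eps .
\end{equation}
\end{lem}

\begin{proof}
We first record two facts. Taylor's formula gives
\begin{equation}\label{E:taylor}
\int g(\Pi_G-\Pi_{\varphi,\psi})=\int_\Theta B_\psi g\,d(G-\varphi)+\tilde J(\xi-\psi),\qquad
\tilde J=\int_0^1\!\int g\,\dot\Pi_{G,\psi+t(\xi-\psi)}^\top\,dt .
\end{equation}
For $\psi\in\Xi_0$, $\tilde J$ is bounded by \eqref{E:trace} and E1. So the left side of \eqref{E:u2} is at most $C(1+A)$. Second, $(\sqrt s-\sqrt t)^2\le|s-t|$ gives
\begin{equation}\label{E:transfer}
\int|g-\tl_G|^2\Pi_G\le2\|h-h_G\|_2^2+2\Delta\int|g|^2\rho .
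\end{equation}

Suppose that the lemma fails for $\delta=1/j$, at $(\varphi_j,\psi_j,\lambda_j,\eps_j,G_j)$. Passing to a subsequence, we may assume that the same inequality always fails, that $\varphi_j\to G'$ and $G_j\to G$, and that $\lambda_j$ is bounded or tends to infinity. The latter holds if \eqref{E:u3} fails, and then the last term of \eqref{E:transfer} is eventually at most $\eta\Delta_j/\eps_j$, by Lemma~\ref{L:limit}(ii). Thus one of the following bounded quantities exceeds $\eta+j\Delta_j$ for all large $j$: the largest eigenvalue of $I(G_j)-J_j$, the left side of \eqref{E:u2}, or (with $\lambda_j\to\infty$) one of $\|J_j-I(G_j)\|$ and $2\|h_j-h_{G_j}\|_2^2$.

It follows that $\Delta_j\to0$, so $\Pi_{G'}=\Pi_G$. By E2 and E3, $h_{G'}=h_G$. Lemma~\ref{L:limit} now rules out every case except \eqref{E:u2}.

For that case, suppose first that $\lambda_j$ is bounded. By E1, $(\Pi_{G_j}-\Pi_j)/\sqrt{\Pi_j}\to0$ in $L^2(\nu)$, so both terms on the left of \eqref{E:u2} tend to zero. Suppose next that $\lambda_j\to\infty$. Lemma~\ref{L:limit}(ii) and E1 show that the first term on the right of \eqref{E:taylor} is $o(\lambda_j^{-1/2})$, and that $\tilde J_j$ and $J_j$ both tend to $I(G)$. Again the left side of \eqref{E:u2} tends to zero, a contradiction.
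\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}

Put $e_k=|\psi_k-\xi|$ and $N_k=|T_k|$. Since $2^{-\bar k}n\ge n^{1/3}$ and $m=O(n^{1/4})$, we have $N_k\asymp2^{k-\bar k}n$ and $\lambda_k\asymp3^{k-\bar k}n$, uniformly in $k$. Summing geometric series gives
\begin{equation}\label{E:sums}
\sum_k\frac{\lambda_k}{N_k}\le C,\qquad
\sum_k\frac{N_k}{\lambda_k^{1/2}}\le C\sqrt n,\qquad
\sum_{k<\bar k/2}\Bigl(\frac{\lambda_k}{N_k}+\frac{N_k}n\Bigr)=o\Bigl(\frac1{\log n}\Bigr).
\end{equation}
By E4 and the continuity of $I$, there is $c>0$ with $I(F_{T_k})\succeq2c\,\Id$ for all $k$ and all large $n$. Convexity of $I$ then gives
\begin{equation}\label{E:convex}
\sum_{i\in T_k}I(F_{W(i)})\succeq2cN_k\Id,\qquad\mathcal{I}_n\succeq2cn\,\Id,\qquad\mathcal{I}_n\succeq nI(\bar F_n).
\end{equation}
Martingales below refer to the filtration in which the data are revealed in order, and each $\kappa$ is revealed at the start of its run.

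\medskip\noindent\emph{Step 1: $\psi_1$ is consistent.}
For $\psi\in\Xi_n$, let $Y(\psi)$ and $\bar K(\psi)$ be the averages of $y_i(X_i)$ and $K_i$ over $T_0$. The numerator in $y_i$ does not depend on $\psi$, so $\psi_1$ minimizes $Y$. The martingale differences $y_i(X_i)-\int y_i\Pi_{F^i}$ have bounded second moments, and $V$ does not depend on $\psi$. By \eqref{E:average} and Lemma~\ref{L:scale},
\[
\E\max_{\psi\in\Xi_n}|Y(\psi)-\bar K(\psi)|\le C(|\Xi_n|/t_0)^{1/2}+o(1)\to0 .
\]
By \eqref{E:regret}, $Y\le o_P(1)$ at the grid point nearest to $\xi$. Hence $\bar K(\psi_1)=o_P(1)$. Joint convexity of $K$ gives $\inf_{G'}K(\Pi_{F_{T_0}},\Pi_{G',\psi_1})=o_P(1)$. By E4 and compactness, $e_1=o_P(1)$.

\medskip\noindent\emph{Step 2: one stage.}
For $k\ge1$, let $D_k$ be the average of $\Delta_{W(i)}$ over $T_k$. Given the earlier stages, it is an average of $N_k/m\ge n^{1/12}/C$ independent variables in $[0,1]$, each with mean at most $\tau(m,e_k)$. By Chebyshev's inequality and a union bound, the event
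\[
\Omega_n=\{D_k\le\tau(m,e_k)+1/\log n\text{ for }k=1,\ldots,\bar k\}
\]
has probability tending to one.

The score $g_W$ is fixed before the window $W$ begins. We may therefore write
\begin{equation}\label{E:decomp}
S_k=H_k(\xi-\psi_k)+Z_k+Q_k,
\end{equation}
where $Z_k$ is a sum of martingale differences and $Q_k$ is a remainder:
\begin{align*}
Z_k&=\sum_{i\in T_k}\Bigl\{g_{W(i)}(X_i)-\int g_{W(i)}\Pi_{F^i}\Bigr\},\\
Q_k&=\sum_{W\subset T_k}|W|\Bigl\{\int g_W(\Pi_{F_W}-\Pi_{\varphi_W,\psi_k})-J_W(\xi-\psi_k)\Bigr\}.
\end{align*}
By \eqref{E:trace}, $\int|g_W|^2\Pi_{F_W}\le C_0(1+\Delta_W/\eps)$. So \eqref{E:eps} gives
\begin{equation}\label{E:noise}
\E(|Z_k|^2\mid\text{earlier stages})\le C_0N_k\Bigl\{1+\frac{\tau(m,e_k)}\eps\Bigr\}\le
\begin{cases}2C_0N_k&\text{if }e_k\le n^{-1/5},\\ 2C_0N_k\log n&\text{always}.\end{cases}
\end{equation}

Fix $A>0$ and $0<\eta\le c/2$, and take $\delta$ from Lemma~\ref{L:uniform}. By Theorem~\ref{T:track} there is $\delta'\in(0,\delta]$ with $\tau(m,\delta')+1/\log n\le\eta\delta$ for large $n$. Suppose that $n$ is large, that $\Omega_n$ occurs, and that
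\begin{equation}\label{E:good}
e_k\le\min(\delta',A\lambda_k^{-1/2}).
\end{equation}
Then $D_k/\delta\le\eta$. Summing \eqref{E:u1} and \eqref{E:u2} over the stage, and using \eqref{E:convex}, we get
\begin{equation}\label{E:stage}
H_k\succeq cN_k\Id,\qquad|Q_k|\le2\eta N_k\lambda_k^{-1/2}.
\end{equation}
Projection onto $\Xi$ does not increase the distance to $\xi$, so \eqref{E:decomp} yields
\begin{equation}\label{E:step}
e_{k+1}\le\frac{|Z_k|}{cN_k}+\frac{2\eta}c\,\lambda_k^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the plug-in keeps pace with the penalty.}
We claim that
\begin{equation}\label{E:pace}
\max_{1\le k\le\bar k}\lambda_k^{1/2}e_k=O_P(1),\qquad\max_{1\le k\le\bar k}e_k=o_P(1).
\end{equation}
First, $e_k=o_P(1)$ for each fixed $k$. This follows by induction from Step 1 and \eqref{E:step}, because $\eta$ is arbitrary and $Z_k/N_k=o_P(1)$ by \eqref{E:noise}.

Now take $A\ge4$ and $\eta=c/2$. Choose $k_0$, independent of $n$, with $A\lambda_{k_0}^{-1/2}\le\delta'$. Let $\chi_k$ be the indicator of $\{e_k\le A\lambda_k^{-1/2}\}$. With probability tending to one, $\chi_k=1$ for all $k\le k_0$. For $k\ge k_0$, $\chi_k=1$ implies \eqref{E:good}. Since $1+A/4\le A/\sqrt3$, inequality \eqref{E:step} then gives $\chi_{k+1}=1$ on $\Omega_n$, unless $|Z_k|>cAN_k\lambda_k^{-1/2}/4$. The probability that some $\chi_k$ vanishes is therefore at most
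\[
o(1)+\frac{16}{c^2A^2}\sum_k\frac{\lambda_k}{N_k^2}\,\E(\chi_k|Z_k|^2).
\]
For $k\ge\bar k/2$ and large $n$, $\chi_k=1$ implies $e_k\le CAn^{-1/4}\le n^{-1/5}$. By \eqref{E:noise} and \eqref{E:sums}, the last sum is thus eventually bounded by a constant that does not depend on $A$. This proves the first part of \eqref{E:pace}. The second follows from the first and the case of fixed $k$.

\medskip\noindent\emph{Step 4: the expansion.}
By \eqref{E:pace} and \eqref{E:stage}, $H$ is nonsingular with probability tending to one. In that case \eqref{E:decomp} gives
\[
H(\hat\xi_n-\xi)=\sum_{k\ge1}Z_k+\sum_{k\ge1}Q_k .
\]
Choose $A$ so that all the $\chi_k$ equal one with probability as close to one as we please, and then take $\eta$ arbitrarily small. By \eqref{E:pace}, \eqref{E:stage} and \eqref{E:sums}, $\sum_kQ_k=o_P(\sqrt n)$.

Put $Z_k^*=\sum_{i\in T_k}\tl_{F_{W(i)}}(X_i)$. Given the windows, its terms are independent, and each has mean zero because $B_\xi\tl_G=0$. By \eqref{E:noise}, \eqref{E:sums} and the boundedness of $I$, the stages with $k<\bar k/2$ contribute $o_P(\sqrt n)$ to $\sum Z_k$ and to $\sum Z_k^*$. For the other stages, $\chi_k$ is determined before stage $k$ begins. So orthogonality of martingale differences and \eqref{E:u3} give, for large $n$,
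\[
\E\Bigl|\sum_{k\ge\bar k/2}\chi_k(Z_k-Z_k^*)\Bigr|^2
\le n\Bigl\{\eta+\Bigl(\frac1\delta+\frac\eta\eps\Bigr)\tau(m,n^{-1/5})\Bigr\}\le n\{2\eta+o(1)\}.
\]
Hence $H(\hat\xi_n-\xi)=\sum_{i=1}^n\tl_{F_{W(i)}}(X_i)+o_P(\sqrt n)$. In the same way, the early stages contribute $o(n)$ to $H$ and $\mathcal{I}_n$, and the first part of \eqref{E:u3} gives $H=\mathcal{I}_n+o_P(n)$. With \eqref{E:convex}, this proves \eqref{E:expansion} and \eqref{E:info}.

\medskip\noindent\emph{Step 5: the remaining conclusions.}
Given the windows, $\sum_i\tl_{F_{W(i)}}(X_i)$ has covariance exactly $\mathcal{I}_n$, since $\sum_{i\in W}\Pi_{F^i}=|W|\Pi_{F_W}$. Let $\underline p=\min_\theta p(\cdot|\theta,\xi)>0$. Then
\[
\int|\tl_G|^21_{|\tl_G|>t}\,\Pi_G\le4\int\bigl(|h_G|-t\underline p^{1/2}/2\bigr)_+^2 .
\]
The right side is continuous in $G$ and decreases to zero as $t\to\infty$. By Dini's theorem it does so uniformly on $\FF$. Lindeberg's condition therefore holds for every choice of windows, and asymptotic normality follows from Step 4.

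If $G\mapsto\Pi_G$ is injective, compactness gives $d(\varphi_W,F_W)\le\eta+C_\eta(\Delta_W+e_k)$ for $W\subset T_k$ and any $\eta>0$. By \eqref{E:pace}, Theorem~\ref{T:track} and the definition of $\Omega_n$, $\max_k(D_k+e_k)=o_P(1)$. Since $d$ is jointly convex and $t_0=o(n)$, we obtain $d(\hat f_n,\bar F_n)=o_P(1)$.

Condition \eqref{E:eps} was used only to control the term $\Delta_W\int|g_W|^2\rho$, which appears in \eqref{E:transfer} and in the bound leading to \eqref{E:noise}. If $L$ is bounded, then $\int|g_W|^2\rho\le C$ by \eqref{E:trace}, and \eqref{E:eps} is not needed. \qed

\subsection{Proof of Theorem~\ref{T:drift}}

Let $v_W$ be the sum of $d(F^i,F^{i+1})$ over consecutive indices in a window $W$. Then $d(F^i,F_W)\le v_W$ for $i\in W$, and $\sum_W|W|v_W=o(n)$ by \eqref{E:drift}, whatever the windows. Uniform continuity of $I$ gives $\mathcal{I}_n/n\to I^*$, which is nonsingular by \eqref{E:convex}.

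For $u\in\U^r$, the function $\gamma_u(G)=\int|\tl_G-u|^2\Pi_G$ is continuous, by Lemma~\ref{L:limit}. Fix $\eta>0$. By E2, the open sets $\{\gamma_u<\eta\}$ cover $\FF$. Take a finite subcover, and $\delta>0$ such that every closed ball of radius $\delta$ lies in one of its members. Let $u_W$ correspond to the ball about $F_W$. Then
\[
\sum_{i\in W}\int|\tl_{F_W}-\tl_{F^i}|^2\Pi_{F^i}\le2|W|\gamma_{u_W}(F_W)+2\sum_{i\in W}\gamma_{u_W}(F^i).
\]
The right side is at most $4\eta|W|$ if $v_W\le\delta$. The other windows contain $o(n)$ observations, and the finitely many $\gamma_u$ are bounded. So $\sum_i(\tl_{F_{W(i)}}-\tl_{F^i})(X_i)$ has mean zero and variance $o(n)$, and the stated expansion follows from \eqref{E:expansion}.

Next replace $\xi$ by $\xi+n^{-1/2}t$ and $F^i$ by $F^i+n^{-1/2}\beta_i$, where the signed measures $\beta_i$ are bounded in total variation. Write the likelihood ratio of $X_i$ as $1+n^{-1/2}\tilde s_i$, and put
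\[
s_i=(t^\top\dot\Pi_{F^i}+\Pi_{\beta_i})/\Pi_{F^i}.
\]
Both $\tilde s_i$ and $s_i$ have mean zero. By K1 and E1, the functions $\tilde s_i\sqrt{\Pi_{F^i}}$ and $s_i\sqrt{\Pi_{F^i}}$ are dominated by one element of $L^2(\nu)$, and their difference tends to zero pointwise, uniformly in $i$. Since $\Pi_{F^i}\ge\underline p$, the variables $\tilde s_i(X_i)$ are uniformly square integrable. Expanding the logarithm, the log-likelihood ratio of the sample is
\begin{equation}\label{E:lan}
\frac1{\sqrt n}\sum_is_i(X_i)-\frac1{2n}\sum_i\E s_i(X_i)^2+o_P(1).
\end{equation}
Also $\E(\tl_{F^i}s_i)(X_i)=I(F^i)t$. Le Cam's third lemma, applied along subsequences on which the second term of \eqref{E:lan} converges, shows that $\hat\xi_n$ is regular with the stated limit.

For the lower bound, fix $\eta>0$. The coordinates of $\dot\Pi_G/\Pi_G-\tl_G$ lie in the closed span of the nuisance scores. By continuity in $G$ and compactness, we can thus choose $\mathbb{R}^r$-valued measures $\alpha_i$ of total mass zero, from a finite set not depending on $n$, such that
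\[
\sigma_i=(\dot\Pi_{F^i}-\Pi_{\alpha_i})/\Pi_{F^i}\quad\text{satisfies}\quad\int|\sigma_i-\tl_{F^i}|^2\Pi_{F^i}\le\eta .
\]
Since $\sigma_i-\tl_{F^i}$ is orthogonal to $\tl_{F^i}$, the matrices $n^{-1}\sum_i\int\sigma_i\sigma_i^\top\Pi_{F^i}$ converge along a subsequence to some $I_\eta$ between $I^*$ and $I^*+\eta\Id$. Let $|\alpha_i|$ be the variation measure of $\alpha_i$, and for $|t|\le1$ take
\[
\beta_i=|\alpha_i|-t^\top\alpha_i-|\alpha_i|(\Theta)F^i .
\]
Then $F^i+n^{-1/2}\beta_i\in\FF$ for large $n$. By \eqref{E:lan}, this family, taken relative to its member $t=0$, is locally asymptotically normal with information $I_\eta$.

We use H\'ajek's convolution theorem in the following form (see \cite{vdv98}, Theorem~25.20 and its proof). In a locally asymptotically normal family with nonsingular information $I_\eta$, suppose that the normalized error of an estimate has the same limit law for all local parameters in a set with nonempty interior. Then this law has $N_r(0,I_\eta^{-1})$ as a convolution factor. This applies to any regular estimate, for every $\eta$. The complementary factors form a tight family, so letting $\eta\to0$ completes the proof. \qed

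\end{document}
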